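# Robust trading mechanisms over arbitrary rational polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study dominant strategy, ex-post individually rational and budget balanced trade of one good between a risk-neutral seller and buyer with valuations in {1, …, m}, allowing the probability of trade to be fractional. With threshold payments imposed on both traders, these mechanisms are known to form a simplex spanned by the posted prices and no trade. We show that without this restriction the feasible polytope is universal. Every non-empty rational polytope is affinely isomorphic, for some polynomially bounded m, to the set of mechanisms maximizing the expected proceeds from trade under some prior. The prior may be correlated, but it can be taken arbitrarily close to an explicit independent one. Universality also holds for expected gains from trade under correlated priors, once the profiles with equal valuations are disregarded. The feasible polytope has $2^{\Theta(m^2)}$ extreme points, and deciding whether a posted price maximizes expected proceeds under a given correlated prior is P-complete.

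**Keywords** Mechanism design · Bilateral trade · Robustness · Posted prices · Universality · Linear programming

## 1 Introduction and background

A seller owns an indivisible good, a buyer would like to have it, and each knows only his or her own valuation. A trading mechanism is called robust if truthful reporting is a dominant strategy, nobody loses by taking part, and the seller receives what the buyer pays. The simplest example is a posted price, where trade takes place when both parties accept a price fixed beforehand. With a continuum of valuations, lotteries over posted prices are essentially the only examples (Hagerty and Rogerson 1987; Čopič and Ponsatí 2016).

Pınar (2018) brought the problem into polyhedral combinatorics by taking valuations in {1, …, m}. He derived an integer linear formulation and proved that its linear relaxation is a simplex, whose extreme points are the m posted prices and the mechanism that never trades. A planner can then optimize by inspecting m + 1 candidates. This formulation fixes the payments of both traders by threshold formulas, which the incentive constraints do not force when types are discrete. The simplex is therefore only one face of the polytope $R_m$ of all robust mechanisms. Kargar et al. (2018) showed that other robust mechanisms exist, and recovered posted prices under an additional maximality axiom. Flesch et al. (2016) recovered them within the class of threshold trading rules.

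One may hope that a modest extension of the list of posted prices would describe all of $R_m$, or at least the mechanisms that are ever optimal. We give three results against this hope.

First, every non-empty rational polytope is affinely isomorphic to a face of some $R_m$, with m polynomial in its encoding length (Theorem 1). This face is the exact set of maximizers of expected proceeds, the objective of Pınar (2018), under a possibly correlated prior arbitrarily close to an independent one (Theorem 2). Apart from the profiles with equal valuations, it is also the set of maximizers of expected gains from trade under some correlated prior (Theorem 5).

Second, $R_m$ has $2^{\Theta(m^2)}$ extreme points, and $2^{\Omega(m^2)}$ of them are unique maximizers of expected proceeds under suitable correlated priors (Theorem 3).

Third, it is P-complete to decide whether some posted price maximizes expected proceeds under a given correlated prior (Theorem 4).

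Earlier gains over posted prices in the continuous model come from relaxing budget balance. Schwartz and Wen (2018) gave an example, and Babaioff et al. (2026) showed that burning money can improve the traders' surplus by an unbounded factor. In the present paper the budget balances in every realization. Rich families of extreme mechanisms are also known when types are multi-dimensional (Manelli and Vincent 2007), whereas here each of two traders holds a single integer.

Our notion of universality follows De Loera and Onn (2006), who represented all rational polytopes as three-way transportation polytopes. We use the same kind of binary coefficient reduction as they do. The idea that flows tied to each other on different arcs can express any linear program goes back to Itai (1978), and the encoding of circuits by linear inequalities to Dobkin et al. (1979). The work here is to find such flows inside the incentive constraints, where no coefficient is ours to choose, and to select the resulting face by a prior. To our knowledge, no universality result was previously available for bilateral trade.

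Section 2 defines $R_m$. Section 3 changes variables and constructs the faces. Section 4 treats a planner who maximizes proceeds, and Sect. 5 one who maximizes gains from trade.

## 2 Initial formulation

We use the notation of Pınar (2018). The seller's type $i$ and the buyer's type $j$ belong to $T=\{1,\dots,m\}$, which is also the set of allowed reports. A mechanism $z=(p,x)$ specifies a probability of trade $p_{ij}\in[0,1]$ and an expected payment $x_{ij}$ from buyer to seller. It is *robust* if

$$x_{ij}-ip_{ij}\ge x_{kj}-ip_{kj},\qquad jp_{ij}-x_{ij}\ge jp_{ik}-x_{ik}\qquad \forall i,j,k\in T, \tag{1}$$

$$ip_{ij}\le x_{ij}\le jp_{ij}\qquad\forall i,j\in T. \tag{2}$$

Let $R_m$ be the polytope of robust mechanisms. Inequalities (1) express dominant strategy incentive compatibility, with expectations taken only over the mechanism's own lottery. Inequalities (2) force $p_{ij}=x_{ij}=0$ for $i>j$. When $p_{ij}>0$, they say that $x_{ij}/p_{ij}$ is the mean of a lottery over the prices $i,\dots,j$. Individual rationality can thus be met in every realization.

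The *posted price* $k\in T$ has $(p_{ij},x_{ij})=(1,k)$ if $i\le k\le j$, and $(0,0)$ otherwise. A *prior* is a probability mass function $w$ on $T\times T$, not necessarily of product form. The expected *proceeds* are $\sum w_{ij}x_{ij}$, and the expected *gains from trade* are $\sum w_{ij}(j-i)p_{ij}$.

Set $p_{ij}=x_{ij}=0$ whenever $i>j$, including $i=m+1$ and $j=0$, and define

$$v_{ij}=p_{ij}-p_{i+1,j},\qquad S_{ij}=x_{ij}-x_{i+1,j}-iv_{ij},$$

$$u_{ij}=p_{ij}-p_{i,j-1},\qquad D_{ij}=ju_{ij}-(x_{ij}-x_{i,j-1}).$$

All four quantities vanish for $i>j$. We record the usual reduction to adjacent types.

**Lemma 1** *The polytope $R_m$ is described by*

$$0\le S_{ij}\le v_{ij},\qquad 0\le D_{ij}\le u_{ij}\qquad(1\le i\le j\le m),\qquad p_{1m}\le1. \tag{3}$$

*Proof* For $i<j$ the inequalities on $S_{ij}$ and $D_{ij}$ are instances of (1). For $i=j$, (2) gives $S_{jj}=D_{jj}=0$, while $u_{jj}=v_{jj}=p_{jj}\ge0$.

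Conversely, assume (3). A seller of type $i$ who reports $a$ rather than $a+1$ gains $S_{aj}+(a-i)v_{aj}$. This is non-negative for $a\ge i$ and non-positive for $a<i$. A buyer of type $j$ who reports $k$ rather than $k-1$ gains $D_{ik}+(j-k)u_{ik}$. This is non-negative for $k\le j$ and non-positive for $k>j$. Summing these gains yields (1), and comparison with the fictitious reports $m+1$ and $0$ yields (2). Finally, $u,v\ge0$ gives $0\le p_{ij}\le p_{1m}\le 1$. □

The equations $D=0$ and $S=0$ are the payment formulas (13) and (14) of Pınar (2018), and the simplex of his Theorem 2 is the face of $R_m$ on which both hold. His Theorem 1 asserts that both are necessary, but the incentive constraints give only (3).

The difference is immaterial to the optimal values when $p$ is binary. In that case, (1) makes the expected price at any trading profile $(i,j)$ equal to that at $(1,j)$, and hence to that at $(1,m)$. Rounding this common price up gives a posted price that does at least as well for both objectives. We turn to fractional $p$.

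## 3 The transformed problem and its faces

We keep the seller's payment formula everywhere, and the buyer's formula against the lowest seller type. This defines the face

$$G_m=\{z\in R_m:\ S=0,\ \ D_{1j}=0\ \ \forall j\in T,\ \ p_{1m}=1\}.$$

When $S=0$ we have

$$p_{ij}=\sum_{a=i}^j v_{aj},\qquad x_{ij}=\sum_{a=i}^j a\,v_{aj}. \tag{4}$$

In words, after the buyer reports $j$, the seller is offered the price $a$ with probability $v_{aj}$. Put $t_{aj}=v_{aj}-v_{a,j-1}$. The numbers $t_{aj}$, $a\le j$, are coordinates on the linear space $S=0$, and

$$v_{aj}=\sum_{k=a}^j t_{ak},\qquad u_{ij}=\sum_{a=i}^j t_{aj},\qquad x_{ij}-x_{i,j-1}=\sum_{a=i}^j a\,t_{aj}. \tag{5}$$

We picture the buyer types modifying the lottery in increasing order. Type $j$ *deposits* probability at price $a$ if $t_{aj}>0$, and *withdraws* it if $t_{aj}<0$. We call $\mu_j=u_{1j}$ the *mass* of type $j$, so that $p_{1m}=\sum_j\mu_j$.

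A *pattern* consists of a set $J\subseteq T$ of *active* types and, for each $j\in J$, a possibly empty list of *conversions* $a_1\to b_1,\ a_2\to b_2,\dots$ with

$$1\le a_1<b_1<a_2<b_2<\dots\le j-2 .$$

The *withdrawal prices* of $j$ are $a_1,a_2,\dots$, and its *deposit prices* are $b_1,b_2,\dots$ and $j$ itself. The pattern is *admissible* if $j'<j$ whenever a deposit price of $j'$ is a withdrawal price of $j$. The *face of the pattern* is the face of $G_m$ defined by the following equations:

(a) for $j\notin J$ and $i\le j$: $D_{ij}=u_{ij}=0$;

(b) for $j\in J$ and $i\le j$: $D_{ij}=u_{ij}$ if $a<i\le b$ for some conversion $a\to b$ of $j$, and $D_{ij}=0$ otherwise;

(c) $v_{am}=0$ for every withdrawal price $a$.

To describe this face, let each active type $j$ start with the amount $\mu_j$ in hand and perform its conversions in order, according to the following rule.

> **Conversion rule.** A type $j$ that reaches the conversion $a\to b$ with $(j-a-1)\sigma$ in hand withdraws $\sigma$ at price $a$, deposits
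> $$\tau=\frac{j-a}{j-b}\,\sigma$$
> at price $b$, and continues with $(j-b-1)\tau$ in hand. When no conversion remains, it deposits the amount in hand at price $j$.

Every amount produced by the rule is a fixed positive multiple of $\mu_j$.

**Lemma 2** *The map $z\mapsto(\mu_j)_{j\in J}$ is an affine bijection from the face of an admissible pattern onto the set of vectors $\mu\ge0$ such that $\sum_j\mu_j=1$ and, at every withdrawal price, total deposits equal total withdrawals under the conversion rule. On this face, $t_{aj}$ is the deposit, or minus the withdrawal, of type $j$ at price $a$, and is zero if there is neither.*

*Proof* Assume $S=0$. By (5), condition (a) says that $t_{aj}=0$ for all $a$ and all $j\notin J$.

Fix $j\in J$. Let $\beta_i=j-1$ if $a<i\le b$ for a conversion $a\to b$ of $j$, and let $\beta_i=j$ otherwise. By (5), condition (b) reads

$$\sum_{a=i}^j a\,t_{aj}=\beta_iu_{ij}\qquad(1\le i\le j).$$

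The equation for $i=j$ holds automatically. Subtracting consecutive equations and using $t_{ij}=u_{ij}-u_{i+1,j}$, we find that (b) is equivalent to

$$(\beta_i-i)\,u_{ij}=(\beta_{i+1}-i)\,u_{i+1,j}\qquad(1\le i<j). \tag{6}$$

All coefficients in (6) are positive, since conversions end at $j-2$ or earlier. Hence each $u_{ij}$ is a fixed positive multiple of $\mu_j$, and $t_{ij}=0$ when $\beta_i=\beta_{i+1}$. At the two ends of a conversion $a\to b$, (6) gives

$$u_{aj}=(j-a-1)(-t_{aj}),\qquad u_{a+1,j}=(j-a)(-t_{aj}),$$

$$u_{bj}=(j-b)\,t_{bj},\qquad u_{b+1,j}=(j-b-1)\,t_{bj}.$$

Since $u_{a+1,j}=u_{bj}$ and $t_{jj}=u_{jj}$, this is the conversion rule, with $u_{ij}$ as the amount in hand. Under (b), the inequalities $0\le D_{ij}\le u_{ij}$ hold if and only if $\mu_j\ge0$. The equations $D_{1j}=0$ are included in (a) and (b).

It remains to impose $p_{1m}=1$, (c) and $v\ge0$. The first is $\sum\mu_j=1$, and the second is the balance of deposits and withdrawals. The third then follows. At a price without withdrawals, $v_{aj}$ is a sum of deposits. At a withdrawal price, admissibility implies that $v_{aj}$, as a function of $j$, first rises from zero and then falls to $v_{am}=0$. □

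As an illustration, take $m=4$ and $J=\{1,4\}$, and give type 4 the conversion $1\to2$. Balance at price 1 requires $\mu_4=2\mu_1$, so the face is a single extreme point with $\mu_1=1/3$. Its offer probabilities $v_{aj}$ are:

| | price 1 | price 2 | price 3 | price 4 |
|---|---|---|---|---|
| $j=1,2,3$ | 1/3 | 0 | 0 | 0 |
| $j=4$ | 0 | 1/2 | 0 | 1/2 |

Let the seller be of type 1 or 2 with equal probabilities. Independently, let the buyer be of type 1 with probability 7/8 and of type 4 otherwise. This mechanism has expected proceeds 25/48, while the best posted price yields 1/2.

We now encode an arbitrary polytope by a pattern. For a matrix $A$, write

$$Q(A)=\Big\{\xi\ge0:\ A\xi=0,\ \sum_k\xi_k=1\Big\}.$$

The following reduction is standard.

**Lemma 3** *Given a polytope $Q$ by rational linear inequalities, one can compute in polynomial time a matrix $A$ with entries in $\{0,\pm1\}$ such that $Q(A)$ is affinely isomorphic to $Q$.*

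*Proof* The vertices of $Q$ have polynomial encoding length (Schrijver 1986, Theorem 10.2). After adding slack variables, translating and scaling, we may therefore assume that $Q$ consists of the points $y\in[0,1]^d$ satisfying integer equations of the form $\sum_{k=0}^d c_ky_k=0$, where $y_0=1$.

Choose $\nu$ minimal such that $2^\nu$ exceeds all the $|c_k|$. Put $y_{k0}=y_k$, and for $0\le k\le d$ and $1\le\ell\le\nu$ introduce variables satisfying

$$y_{k\ell}=y'_{k\ell},\qquad y_{k\ell}+y'_{k\ell}=y_{k,\ell-1}.$$

Then $y_{k\ell}=2^{-\ell}y_k$. Dividing each original equation by $2^\nu$ and expanding the $|c_k|$ in binary turns it into an equation with coefficients in $\{0,\pm1\}$.

Finally, for each variable $\eta$ other than $y_0$, add a variable $\bar\eta$ and the equation $\eta+\bar\eta=y_0$. Non-negativity now implies the upper bounds. The sum of all variables is a fixed positive multiple of $y_0$, so replacing $y_0=1$ by the requirement that this sum be one only rescales the solution set. □

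**Theorem 1** *Let $A\in\{0,\pm1\}^{r\times n}$ with $r,n\geq1$, and let $m=1656\,n(r+1)$. There is an admissible pattern whose face is affinely isomorphic to $Q(A)$. Its active types lie in $\{2,\dots,m-1\}$, and no two of them are consecutive. In particular, every rational polytope is affinely isomorphic to a face of $G_m$, and hence of $R_m$, for some $m$ polynomial in the encoding length of its inequalities.*

*Proof* Index the rows of $A$ by $e=1,\dots,r$ and the columns by $k=0,\dots,n-1$. Put $L=8(r+1)$, so that $m=207nL$, and define

$$s_k=7kL+2,\qquad a_{ek}=7kL+8e,\qquad q_e^-=7nL+8e-1,\qquad q_e^+=28nL+8e .$$

The pattern is given in the table below. A source carries a variable, and doublers produce multiples of it. Links carry these multiples to the two sides of an equation, and a comparator enforces the equation. Ballast types make all variables contribute equally to $p_{1m}$.

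| Role | Present for | Active type $j$ | Conversions |
|---|---|---|---|
| source | all $k$ | $s_k$ | none |
| doubler | all $k$, $1\le\ell\le2r$ | $s_k+4\ell$ | $j-4\to j-2$ |
| link | $A_{ek}=-1$ | $(14n-7k)L+8e-2$ | $a_{ek}\to q_e^-$ |
| link | $A_{ek}=1$ | $(32n-k)L+8e$ | $a_{ek}\to q_e^+$ |
| comparator | all $e$ | $35nL+8e+1$ | $q_e^-\to21nL+8e$, then $q_e^+\to q_e^++1$ |
| ballast | $A_{ek}=-1$ | $(60n+35k)L+8e+2$ | $a_{ek}-4\to a_{ek}-3$ |
| ballast | $A_{ek}=1$ | $(136n+23k)L+8e+2$ | $a_{ek}-4\to a_{ek}-3$ |
| ballast | $A_{ek}=0$ | $(200n+7k)L+8e$ | $a_{ek}-4\to a_{ek}-3$ |

*Admissibility.* Call $\lfloor j/L\rfloor$ the block of $j$. Sources and doublers lie in blocks below $7n$. The other six lines of the table occupy blocks in the disjoint ranges

$$(7n,14n],\quad(31n,32n],\quad\{35n\},\quad[60n,95n),\quad[136n,159n),\quad[200n,207n).$$

Every active type has remainder between $2$ and $L-6$ modulo $L$, and two entries of the table in the same block differ by a non-zero multiple of 4. The active types are therefore distinct, non-consecutive, and different from $1$ and $m$. Each list of conversions is increasing and ends at $j-2$ or earlier.

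Every withdrawal price in block $7k$, $k<n$, is even, whereas the ballast deposits there are at odd prices. Such a withdrawal price thus receives a single deposit, from a source or a doubler, and it is drawn on by a single larger type. Blocks $7n$ and $28n$ contain no active type, and the prices $q_e^\pm$ receive deposits only from the links of row $e$. These links are smaller than the comparator of row $e$, which is the only type withdrawing there. So the pattern is admissible, and Lemma 2 applies.

*Balance equations.* Let $y_k=\mu_{s_k}$. The source deposits $y_k$ at $s_k$, so $y_k=p_{s_ks_k}$. By induction on $\ell$, the doubler $s_k+4\ell$ withdraws $2^{\ell-1}y_k$ and has mass $3\cdot2^{\ell-1}y_k$. It deposits $2^\ell y_k$ at each of the prices $7kL+4\ell$ and $s_k+4\ell$. Writing

$$\sigma_{ek}=4^ey_k,$$

we see that price $a_{ek}$ receives $\sigma_{ek}$ and price $a_{ek}-4$ receives $\sigma_{ek}/2$.

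A link $j$ with $A_{ek}=-1$ satisfies $j-a_{ek}=14(n-k)L-2=2(j-q_e^-)$. It deposits $2\sigma_{ek}$ at $q_e^-$ and has mass $(14(n-k)L-3)\sigma_{ek}$.

A link $j$ with $A_{ek}=1$ satisfies $j-a_{ek}=(32n-8k)L=8(j-q_e^+)$. It deposits $8\sigma_{ek}$ at $q_e^+$ and has mass $((32n-8k)L-1)\sigma_{ek}$.

Put $K=7nL$. The four prices in the conversions of a comparator lie at distances $4K+2$, $2K+1$, $K+1$ and $K$ below it. Suppose it withdraws $\rho_e$ at $q_e^-$, so that its mass is $(4K+1)\rho_e$. It then deposits $2\rho_e$, continues with $4K\rho_e$ in hand, and withdraws $4\rho_e$ at $q_e^+$. Balance at $q_e^-$ and $q_e^+$ means

$$\rho_e=2\sum_{k:A_{ek}=-1}\sigma_{ek},\qquad 4\rho_e=8\sum_{k:A_{ek}=1}\sigma_{ek}. \tag{7}$$

The first equation determines $\rho_e$, and the second then reduces to $\sum_kA_{ek}y_k=0$.

*Total mass.* By the first equation in (7), the links and comparators together have mass $\sum_{e,k}c_{ek}\sigma_{ek}$, where

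$$c_{ek}=\begin{cases}(70n-14k)L-1&\text{if }A_{ek}=-1,\\(32n-8k)L-1&\text{if }A_{ek}=1,\\0&\text{if }A_{ek}=0.\end{cases}$$

In all three cases the ballast type of $(e,k)$ equals $a_{ek}+200nL-2c_{ek}$. It withdraws $\sigma_{ek}/2$ at $a_{ek}-4$, so its mass is $(100nL+\tfrac32-c_{ek})\sigma_{ek}$. The source and doublers of column $k$ have total mass $(3\cdot4^r-2)y_k$. Consequently

$$\sum_j\mu_j=\Gamma\sum_ky_k,\qquad \Gamma=3\cdot4^r-2+\Big(100nL+\frac32\Big)\sum_{e=1}^r4^e .$$

We have now used every balance equation. Together they say that $Ay=0$ and that each $\mu_j$ is a prescribed non-negative combination of the $y_k$. By Lemma 2,

$$z\mapsto\Gamma\,(p_{s_ks_k})_{k=0}^{n-1} \tag{8}$$

is an affine bijection from the face onto $Q(A)$. The last assertion follows from Lemma 3. □

## 4 Proceeds maximizing planner

Complicated faces would matter little if no planner ever chose them. We show that the whole of $G_m$ is optimal under one independent prior, a variant of the familiar equal-revenue distribution. Let

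$$f_1=1,\qquad f_i=\frac1{i(i-1)}\quad(2\le i\le m),\qquad h_j=H_j-H_{j+1},$$

where $H_j=1/(2j-1)$ for $j\in T$ and $H_{m+1}=0$. Let $w^0$ be the prior proportional to $f_ih_j$, and put $W(z)=\sum_{i,j}f_ih_jx_{ij}$.

**Proposition 1** *The set of robust mechanisms maximizing expected proceeds under $w^0$ is $G_m$.*

*Proof* By the definition of $S$,

$$\sum_{i=1}^j\frac{S_{ij}}i=x_{1j}-\sum_{i=2}^j\frac{x_{ij}}{i(i-1)}-p_{1j}.$$

Hence $\sum_if_ix_{ij}=2x_{1j}-p_{1j}-\sum_iS_{ij}/i$. Summation by parts gives

$$\sum_jh_j(2x_{1j}-p_{1j})=\sum_jH_j\big((2j-1)u_{1j}-2D_{1j}\big)=p_{1m}-2\sum_jH_jD_{1j}.$$

Therefore

$$W(z)=p_{1m}-2\sum_jH_jD_{1j}-\sum_{i\le j}\frac{h_j}{i}S_{ij}.$$

By Lemma 1, $W\le1$ on $R_m$, with equality exactly on $G_m$. This face is non-empty, as it contains the posted prices. □

To select a smaller face we perturb the prior, using a standard fact of linear programming.

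**Lemma 4** *Let $X$ be $R_m$ or $G_m$, and let $V_0,V_1$ be rational linear functions. For all sufficiently small $\varepsilon>0$, the maximizers of $V_0+\varepsilon V_1$ over $X$ are the points maximizing $V_1$ among the maximizers of $V_0$. There is an absolute constant $\kappa$ such that $\varepsilon\le2^{-s^\kappa}$ suffices whenever $s\ge\max\{m,2\}$ bounds the encoding lengths of $V_0$ and $V_1$.*

*Proof* The vertices of $X$ have encoding length polynomial in $m$. At these vertices, distinct values of $V_0$ therefore differ by at least $2^{-\mathrm{poly}(s)}$, and $|V_1|\le2^{\mathrm{poly}(s)}$. For $\varepsilon$ as stated, the two faces in question have the same vertices. □

**Theorem 2** *Let $F$ be a non-empty face of $G_m$, and let $0<\delta<1$. There is a prior $w$ with*

$$(1-\delta)w^0_{ij}\le w_{ij}\le(1+\delta)w^0_{ij}\qquad\forall i,j\in T$$

*under which the set of robust mechanisms maximizing expected proceeds is exactly $F$. In particular, every non-empty rational polytope is affinely isomorphic to such an optimal set, with $m$ polynomial in its encoding length.*

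*Proof* The inequalities defining $G_m$ are $v_{ij}\ge0$, $D_{ij}\ge0$ and $u_{ij}-D_{ij}\ge0$. Choose a subfamily whose equality defines $F$, and let $P$ be the sum of its left-hand sides. Then $P\ge0$ on $G_m$, with equality exactly on $F$. Since $S=0$ on $G_m$, we have there

$$p_{ij}=\frac{x_{ij}}i-\sum_{a=i+1}^j\frac{x_{aj}}{a(a-1)}. \tag{9}$$

Substituting (9) in $P$ gives a linear form $\hat P$ in $x$ alone that agrees with $P$ on $G_m$. By Proposition 1 and Lemma 4, the maximizers of $W-\varepsilon\hat P$ over $R_m$ form $F$ for small $\varepsilon>0$. As $\varepsilon\to0$, its coefficients tend to the positive numbers $f_ih_j$. Normalizing them gives $w$. The last assertion follows from Theorem 1. □

We next determine the order of growth of the number of extreme points.

**Theorem 3** *Let $m\ge9$ and $N=\lfloor(m-1)/8\rfloor$. The polytope $R_m$ has at most $2^{2m(m+1)+1}$ extreme points. At least $2^{2N^2}$ of them are unique maximizers of expected proceeds under priors arbitrarily close to $w^0$.*

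*Proof* An extreme point is determined by its tight inequalities in (3), and (3) has $2m(m+1)+1$ inequalities. This gives the upper bound.

For the lower bound, fix $M\in\{0,1\}^{2N\times N}$ and let $j_\ell=4N+1+4\ell$ for $0\le\ell\le N$. The active types are $j_0,\dots,j_N$ and those types $2c-1$ for which row $c$ of $M$ is non-zero. For $\ell\ge1$, type $j_\ell$ has the conversions $2c-1\to2c$ for all $c$ with $M_{c\ell}=1$, followed by $j_{\ell-1}\to j_\ell-2$. The other active types have no conversions.

At each withdrawal price $a$, the only depositor is type $a$, so the pattern is admissible. Balance at $j_{\ell-1}$ makes $\mu_{j_\ell}$ a fixed positive multiple of $\mu_{j_{\ell-1}}$. Balance at $2c-1$ then makes $\mu_{2c-1}$ a fixed positive multiple of $\mu_{j_0}$. By Lemma 2 the face is a single point, at which all active types have positive mass. At this point $t_{2c-1,j_\ell}<0$ if and only if $M_{c\ell}=1$. Different matrices thus give different extreme points of $G_m$, and Theorem 2 applies to each. □

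Hence any list of mechanisms that contains a maximizer of proceeds for every prior has $2^{\Omega(m^2)}$ members. For deterministic mechanisms, the $m$ posted prices suffice.

A planner might still hope for a simple test of whether posted prices are optimal in the instance at hand. The next result shows that this question is as hard as linear programming.

**Theorem 4** *The following problem is P-complete under logarithmic-space reductions: given positive rational weights $(w_{ij})_{i,j\in T}$, decide whether some posted price maximizes $\sum w_{ij}x_{ij}$ over $R_m$.*

*Proof* The problem is in P because $R_m$ has a linear description of polynomial size.

For hardness we use the P-complete problem of evaluating a Boolean circuit with AND and NOT gates (Ladner 1975). We may assume that the two inputs of each AND gate are distinct. Give each input and each gate a variable in $[0,1]$, and fix the inputs at their values. Write $g+a=1$ for $g=\neg a$. For $g=a\wedge b$, write $g\le a$, $g\le b$ and $a+b-g\le1$. These constraints force every variable to take its Boolean value. Require also that the output equal 1.

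Add slack variables, which lie in $[0,1]$, replace the constant 1 by $y_0$, and apply the last step of the proof of Lemma 3. We obtain a $\{0,\pm1\}$ matrix $A$ such that $Q(A)\ne\emptyset$ if and only if the circuit outputs 1.

Take the pattern of Theorem 1, with face $F$, and add $m$ as an active type without conversions. By Lemma 2, the face $F'$ of the new pattern is the convex hull of $F$ and the posted price $m$. On $F'$ we have $x_{mm}=m\mu_m$. Form $\hat P$ as in the proof of Theorem 2, using equations (a)–(c) for $F'$. By Proposition 1 and two applications of Lemma 4, there are powers $\varepsilon,\varepsilon'$ of $1/2$ with polynomially bounded exponents such that

$$W-\varepsilon(\hat P+\varepsilon'x_{mm}) \tag{10}$$

has positive coefficients, and its maximizers over $R_m$ are the minimizers of $x_{mm}$ over $F'$.

If the circuit outputs 0, then $F$ is empty and the posted price $m$ is optimal. If it outputs 1, the optimal set is $F$. By (8), each member of $F$ has some $p_{s_ks_k}$ in $(0,1/\Gamma]$. Since $\Gamma>1$, none of them is a posted price.

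The pattern is given by arithmetic on integers of $O(\log m)$ bits, and by (9) each coefficient of $\hat P$ is a ratio of such integers. The exponents of $\varepsilon,\varepsilon'$ can be taken to be fixed polynomials in $m$. So the coefficients of (10) can be written in logarithmic space. As P is closed under complement, the theorem follows. □

## 5 Gains from trade

A planner interested in efficiency gives no weight to the profiles with $i=j$. We therefore describe the optimal mechanisms by their restrictions to the other profiles.

**Theorem 5** *For every non-empty rational polytope $Q$, there are an $m$ polynomial in its encoding length and a possibly correlated prior of full support on $T\times T$ with the following property. The restrictions to the profiles $i\ne j$ of the robust mechanisms maximizing expected gains from trade form a polytope affinely isomorphic to $Q$.*

*Proof* Let $F$ and $J$ be the face and the active types given by Lemma 3 and Theorem 1. Recall that $1\notin J$, and that $j+1\in T\setminus J$ whenever $j\in J$.

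For $z\in R_m$, define $z^*=(p^*,x^*)$ as follows. Keep $p^*_{ij}=p_{ij}$ for $i\ne j$. Put $p^*_{jj}=p_{j,j+1}$ for $j\in J$ and $p^*_{jj}=0$ otherwise, and compute $x^*$ from $p^*$ by (4). Then $z^*$ is a linear function of $(p_{ij})_{i<j}$. By condition (a), $z^*=z$ for $z\in F$.

We first construct a substitute for $W$. Let $\Lambda_j=1/(j+2m)$ for $j\in T$, $\Lambda_{m+1}=0$ and $\lambda_j=\Lambda_j-\Lambda_{j+1}$. Summation by parts gives, on $R_m$,

$$\sum_j\lambda_j(x_{1j}+2mp_{1j})=p_{1m}-\sum_j\Lambda_jD_{1j}\le1. \tag{11}$$

Define

$$Y_j=\begin{cases}\sum_{i<j}p_{ij}&\text{if }j\notin J,\\[2pt] \sum_{i<j}p_{ij}+p_{j,j+1}-(j+1)(p_{1,j+1}-p_{1j})&\text{if }j\in J.\end{cases}$$

Summing the definition of $S_{ij}$ over $i$ gives $x_{1j}=\sum_{i\le j}(p_{ij}+S_{ij})$. Also, $x_{1j}=x_{1,j+1}-(j+1)u_{1,j+1}+D_{1,j+1}$. These identities yield

$$x_{1j}-Y_j=\begin{cases}p_{jj}+\sum_iS_{ij}&\text{if }j\notin J,\\[2pt] D_{1,j+1}+p_{j+1,j+1}+\sum_iS_{i,j+1}+\sum_{i<j}u_{i,j+1}&\text{if }j\in J.\end{cases} \tag{12}$$

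Every term on the right is non-negative. By (11), the function

$$V(z)=\sum_{j=2}^m\lambda_j(Y_j+2mp_{1j})$$

is at most 1 on $R_m$. By (a), it equals 1 on $F$.

The function $V$ involves only the $p_{ij}$ with $i<j$, and each of them has a positive coefficient. For $i\ge2$ the coefficient is at least $\lambda_j$. For $i=1$ it is at least $(2m+1)\lambda_j-j\lambda_{j-1}$, which is positive because $\lambda_{j-1}\le2\lambda_j$.

We claim that if $z\in R_m$ and $V(z)=1$, then $z^*$ belongs to $G_m$ and agrees with $z$ off the diagonal. Indeed, (11) and (12) then force the following:

- $p_{1m}=1$, and $D_{1j}=0$ for all $j$.
- For $j\notin J$, we have $p_{jj}=0$ and $S_{ij}=0$ for all $i$. For $j=1$ this comes from the term of (11) omitted from $V$.
- For $j\in J$ and $i<j$, we have $u_{i,j+1}=0$. By (3), this gives $(p_{ij},x_{ij})=(p_{i,j+1},x_{i,j+1})$.

Modify $z$ by replacing its entry at $(j,j)$ with its entry at $(j,j+1)$, for each $j\in J$. The report $j\in J$ now has the same outcome as the report $j+1\notin J$ against every seller type. Hence $S=0$ and $v\ge0$ throughout, and the modified mechanism is $z^*$. The only values of $D$ and $u$ that may change are those at $(j,j)$ and $(j,j+1)$ for $j\in J$. Their new values are

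$$D_{jj}=0,\qquad u_{jj}=p_{j,j+1}\ge0,\qquad D_{j,j+1}=u_{j,j+1}=0.$$

Entries with $i=1$ are unchanged. By Lemma 1, $z^*\in G_m$, which proves the claim.

Let $P$ be the linear form associated with $F$ in the proof of Theorem 2. For small $\varepsilon>0$, the function $V(z)-\varepsilon P(z^*)$ has the form $\sum_{i<j}\gamma_{ij}p_{ij}$ with all $\gamma_{ij}>0$. By Lemma 4 and the claim, its maximizers over $R_m$ are the mechanisms with $V(z)=1$ and $z^*\in F$. They include all of $F$, and each agrees off the diagonal with a member of $F$. Restriction to the off-diagonal profiles is injective on $F$, because $z=z^*$ there. The restrictions of the maximizers therefore form an affine copy of $Q$.

To finish, give weight $\gamma_{ij}/(j-i)$ to each profile with $i<j$, give weight 1 to every other profile, and normalize. □

## 6 Concluding remarks

The simplex of posted prices depends on having threshold payments for both traders. Keeping them for the seller at all profiles, and for the buyer against the lowest seller type, already leaves a family of polytopes whose faces include all rational polytopes. Each of these faces is chosen by some planner who maximizes proceeds. An exact description of optimal robust trade with finite types and general priors must therefore accommodate all of bounded linear programming.

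Two limits of the results should be kept in mind. They concern exact optimality, and posted prices are nearly optimal under the priors of Theorem 2 when $\delta$ is small. Moreover, the priors that select a prescribed face are allowed to be correlated. For independent priors, Proposition 1 and Theorem 1 show that every rational polytope occurs as a face of an optimal set. We do not know whether it can always be the entire optimal set, or whether Theorem 4 remains true under independence.
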